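\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}_0}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of a Corrected Benjamini-Hochberg Theorem for Multivariate Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each hypothesis comes with a vector of test statistics, it is attractive to learn the rejection region from the data. The main theorem of Alishahi, Ehyaei and Shojaie (2016) asserts that a step-down Benjamini-Hochberg procedure at level $q$ keeps the false discovery rate (FDR) at most $\pi_0q$, where $\pi_0$ is the proportion of nulls, even if the region is grown using previously rejected statistics. We show that this theorem is false as stated, so it has no proof at full strength. Four independent statistics give a counterexample, and the FDR can be of order $q\log(1/q)$. We prove a corrected theorem by a leave-one-out argument of a few lines, without stochastic calculus. It gives the bound $\pi_0q$ for the original procedure whenever deleting a rejected null cannot postpone stopping, and for every growth rule once a final check is added. We also bound the error of the unchecked procedure under arbitrary rules.
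\end{abstract}

\noindent\textbf{Keywords:} False discovery rate, Step-down procedure, Stopping set, Leave-one-out

\section{Introduction}\label{sec:intro}

The false discovery rate is the standard error criterion for large collections of tests. Suppose that $n_0=\pi_0n$ of $n$ hypotheses are null and the other $n_1$ are non-null. A procedure that makes $R$ rejections, $V$ of them false, has false discovery proportion $\FDP=V/(R\vee1)$ and $\FDR=\EE[\FDP]$. For independent $p$-values, the procedure of Benjamini and Hochberg (BH) \cite{BH95} achieves $\FDR\le\pi_0q$, and so does its step-down version \cite{Sa02}. Short proofs for step-down procedures remove or replace one null $p$-value and condition on the others; see Gavrilov et al.\ \cite{GBS09}, Roquain and van de Wiel \cite{RW09}, and Benditkis et al.\ \cite{BHJ15}.

Multivariate statistics, or $z$-values, have no canonical ordering. Chi \cite{Ch08} orders them by a fixed family of nested regions, which reduces the problem to one about $p$-values. Alishahi, Ehyaei and Shojaie (AES) \cite{AES16} go further and let the $z$-values already inside the region decide how it grows. Their main result \cite[Theorem~3]{AES16} states that, if the null $z$-values are independent of the other $z$-values, then
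\begin{equation}\label{eq:claim}
\FDR\le\pi_0q\quad\text{for every such way of growing the region.}
\end{equation}
Their argument uses a compensated empirical process, stochastic integration, optional sampling and a stochastic ordering. We know of no other proposed proof, and of no earlier correction.

Results in neighboring settings suggest caution. In online testing, Foster and Stine \cite{FS08} control a marginal version of the FDR for general adaptive rules, whereas Javanmard and Montanari \cite{JM18} assume a monotonicity condition to control the FDR itself. Su \cite{Su18}, building on Dwork et al.\ \cite{DSZ18}, shows that non-null $p$-values chosen adversarially after seeing the nulls can raise the FDR of BH to about $q\log(1/q)$.

In this paper we show that an adaptive region can play the part of Su's adversary, although all the $z$-values are independent. Hence \eqref{eq:claim} is false, and so is the weaker bound $\FDR\le q$. We therefore cannot prove the original statement. We prove instead a weighted form of it, Theorem~\ref{thm:main}, which holds for every growth rule and has the same constant. Its proof rests on one observation: a $z$-value is captured exactly when it falls in the region that would have been built without it. The leave-one-out technique is classical. What we add is its application to these adaptive regions, the counterexamples, and the resulting corrections.

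Section~\ref{sec:uni} treats $p$-values, and Section~\ref{sec:multi} carries the argument over to adaptive regions. Section~\ref{sec:counter} refutes \eqref{eq:claim}. Section~\ref{sec:bounds} gives further guarantees for the original procedure, including \eqref{eq:claim} under the assumption that the AES argument uses implicitly. Section~\ref{sec:disc} discusses what remains open.

\section{A Short Proof for the Step-Down BH Procedure}\label{sec:uni}

Fix $q\in(0,1)$ and a starting time $t_0\in[0,q]$, and put $\delta=q/n$. Let $\cH$ be the set of null indices, which we assume is nonempty. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. Given $p$-values $p_1,\dots,p_n$, let $r_t=\#\{i:p_i\le t\}$ and
\begin{equation}\label{eq:tau}
\tau=\inf\{t\ge t_0:\ r_t\le t/\delta\}.
\end{equation}
We say that the procedure \emph{starts} if $r_{t_0}\ge t_0/\delta$. In that case it rejects the hypotheses counted by $r_\tau$, and otherwise it rejects nothing. Write $D$ for the set of rejected indices, so that $R=|D|$.

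For $t_0=0$ the procedure always starts, and it is exactly the one in Theorems~1 and~3 of \cite{AES16}. That version rejects nothing unless $r_0>0$, and Algorithm~1 of \cite{AES16} begins instead from a region of positive null probability. The parameter $t_0$ lets us treat both kinds of start together.

We record some facts that hold for any nondecreasing count $r_t\le n$. Clearly $\tau\le q$. The infimum is attained, because $r_\tau\le r_t\le t/\delta$ for every $t$ in the set in \eqref{eq:tau}. If $\tau>t_0$, then also $r_\tau\ge r_t>t/\delta$ for $t_0\le t<\tau$. It follows that
\begin{equation}\label{eq:R}
R=\tau/\delta\quad\text{whenever the procedure starts.}
\end{equation}
In particular, $\tau$ is the first point of the finite grid $G=\{t_0\}\cup(\delta\mathbb{Z}\cap[t_0,q])$ at which $r_t\le t/\delta$.

The next result contains Theorem~1 of \cite{AES16}. Its proof is the known one for step-down procedures (compare \cite[Section~8.3]{RW09}), adjusted to the threshold \eqref{eq:tau}.

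\begin{theorem}\label{thm:uni}
If each null $p$-value is uniform on $[0,1]$ and independent of the vector of the other $p$-values, then $\FDR\le\pi_0q$.
\end{theorem}

\begin{proof}
For $i\in\cH$, let $\tau_i$ be the threshold \eqref{eq:tau} computed without $p_i$, with the same $\delta$. Deletion can only lower the counts, so $\tau_i\le\tau$. If $p_i>\tau_i$, the two counts agree up to time $\tau_i$, so $\tau=\tau_i$ and $i\notin D$. Hence, by \eqref{eq:R},
\[
\frac{\ind\{i\in D\}}{R\vee1}\le\delta\,\frac{\ind\{p_i\le\tau_i\}}{\tau_i}.
\]
Since $p_i$ is independent of $\tau_i$, the right side has mean at most $\delta$. Summing over $\cH$ gives $\FDR\le n_0\delta=\pi_0q$.
\end{proof}

\section{FDR Control for Adaptive Rejection Regions}\label{sec:multi}

From now on the data are $z_1,\dots,z_n\in\mathbb{R}^d$. As in \cite{AES16}, we assume throughout that each null $z_i$ has a known law $F_0$ and is independent of the vector of the other $z$-values. The joint law of the non-nulls is arbitrary.

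\subsection{Growth Rules}

\begin{defn}\label{def:rule}
A \emph{growth rule} assigns to each subsample $z_I=(z_j)_{j\in I}$, $I\subset\{1,\dots,n\}$, a family of sets $\cR_t(z_I)\subset\mathbb{R}^d$, $0\le t\le1$, with $\ind\{x\in\cR_t(z_I)\}$ measurable in $(x,z_I)$, such that
\begin{enumerate}
\item $\cR_s(z_I)\subset\cR_t(z_I)$ for $s\le t$;
\item $F_0(\cR_t(z_I))=t$;
\item if $i\in I$ and $z_i$ lies outside one of $\cR_t(z_I)$ and $\cR_t(z_{I\setminus\{i\}})$, then these two sets are equal.
\end{enumerate}
\end{defn}

Condition~3 says that a point has no influence until it is captured. Any algorithm that grows the region by looking only at the points inside it has this property.

AES express the same requirement by a stopping set condition: for every $A$, the event $\{\cR_t\subset A\}$ must be determined by the observations that fall in $A$. Condition~3 implies this. Indeed, deleting or restoring the points outside $A$ one at a time shows that $\cR_t\subset A$ if and only if the region computed from the points in $A$ alone lies in $A$. Conversely, suppose that their condition is imposed across subsamples, with a withheld point treated as lying outside $A$. Take $A$ to be a set in condition~3 that misses $z_i$. The other set is then contained in it, so it too misses $z_i$, and exchanging roles gives equality.

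Thus our only addition is that the rule can be run with points withheld. This excludes clairvoyant families such as $[0,t]\cup\{z_1,\dots,z_n\}$, for $F_0$ uniform on $[0,1]$, which formally consist of stopping sets but reject everything.

\subsection{The Corrected Theorem}

Write $\cR_t$ for the regions built from the full sample. Let $a_t$ and $b_t$ be the numbers of null and non-null $z$-values in $\cR_t$, and put $r_t=a_t+b_t$. The \emph{generalized step-down procedure} is the procedure of Section~\ref{sec:uni} applied to this count.

Let $\cR^{-i}_t$ and $\tau_i$ be the regions and the threshold obtained when $z_i$ is withheld from both the rule and the count, with $\delta$ and $t_0$ unchanged. The \emph{checked procedure} first computes $D$. It then reports $D$ with probability
\[
\kappa=\min\bigl(\{1\}\cup\{\tau/\tau_i:\ i\in D\}\bigr),
\]
and otherwise reports nothing.

\begin{theorem}\label{thm:main}
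For every growth rule,
\begin{equation}\label{eq:main}
\EE\Biggl[\frac{1}{R\vee1}\sum_{i\in D\cap\cH}\frac{\tau}{\tau_i}\Biggr]\le\pi_0q .
\end{equation}
Consequently:
\begin{enumerate}
\item If almost surely $\tau_i\le\tau$ for every rejected null $i$, then the generalized step-down procedure has $\FDR\le\pi_0q$.
\item The checked procedure has $\FDR\le\pi_0q$ for every growth rule.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $z_i$ lies outside one of $\cR_\tau$ and $\cR^{-i}_{\tau_i}$, and let $s$ be the corresponding threshold. By conditions~1 and~3, $\cR_t=\cR^{-i}_t\not\ni z_i$ for all $t\le s$. The two runs therefore have the same counts up to time $s$, and both stop at $s$. Thus
\begin{equation}\label{eq:loo}
\{z_i\notin\cR_\tau\}=\{z_i\notin\cR^{-i}_{\tau_i}\},\quad\text{and }\tau=\tau_i\text{ on this event.}
\end{equation}
By \eqref{eq:R} and \eqref{eq:loo},
\[
\frac{\ind\{i\in D\}}{R\vee1}\cdot\frac{\tau}{\tau_i}\le\delta\,\frac{\ind\{z_i\in\cR^{-i}_{\tau_i}\}}{\tau_i}.
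\]
The set $\cR^{-i}_{\tau_i}$ depends only on the other $z$-values and has $F_0$-measure $\tau_i$. For $i\in\cH$, the right side therefore has mean at most $\delta$, and summing gives \eqref{eq:main}.

In part~1, every weight $\tau/\tau_i$ in \eqref{eq:main} is at least $1$. In part~2, the FDR equals $\EE[\kappa V/(R\vee1)]$, and every weight is at least $\kappa$.
\end{proof}

The claim \eqref{eq:claim} is \eqref{eq:main} with the weights removed. Part~1 applies whenever the regions do not depend on the null $z$-values, since deleting a null then only lowers the counts. This includes all fixed families, such as the oracle regions of \cite[Section~4]{AES16}. For fixed families $\kappa=1$, so the check changes nothing.

The hypothesis of part~1 is an analogue of the monotonicity condition of \cite{JM18}. The check is an all-or-nothing form of the randomized pruning of Fithian and Lei \cite{FL22}; see also \cite{JC23} for pruning with a single shared random variable.

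\section{Failure of FDR Control for General Rules}\label{sec:counter}

Lemma~2 of \cite{AES16} concerns the time at which the centered null count crosses a \emph{deterministic} boundary. The boundary in their application involves $b_t$. For $p$-values they make it deterministic by conditioning on the process $b$, which is independent of $a$. Their multivariate proof reuses this step. There, however, the captured nulls steer the region, so $b$ need not be independent of $a$.

The next theorem shows that this gap cannot be filled. Its rules collect non-nulls just fast enough to keep the procedure running, and cease to do so once a null is captured. This is a sequential version of the adversary in \cite[Section~2.1]{Su18}, who exploits the smallest null $p$-value. Put
\[
w_k=\bigl(1-(k-1)\delta\bigr)^{n_0}-(1-k\delta)^{n_0},
\]
the probability that the minimum of $n_0$ independent uniform variables lies in $[(k-1)\delta,k\delta)$.

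\begin{theorem}\label{thm:counter}
Let $n_0,n_1\ge1$ and $q\in(0,1)$.
\begin{enumerate}
\item There are independent real $z$-values and a growth rule such that, for every $t_0\in[0,\delta]$, the generalized step-down procedure has
\[
\FDR\ge\sum_{k=1}^{n_1}\frac{w_k}{k+1}.
\]
In particular, for $n_0=1$ and $n_1=3$ we get $\FDR\ge\frac{13}{12}\pi_0q$, so \eqref{eq:claim} fails for every $q$.
\item Let $t_0=\delta$, and let the $z$-values be independent, with law $N(0,1)$ for nulls and $N(\mu,1)$ for non-nulls. There is a growth rule for which
\[
\liminf_{\mu\to\infty}\FDR\ge\sum_{k=1}^{n_1-1}\frac{w_k}{k+2}.
\]
\end{enumerate}
\end{theorem}

Part~1 with $t_0=0$ refutes the AES theorem exactly as it is printed. Part~2 shows that the failure does not depend on starting at zero, or on non-nulls that lie outside the support of $F_0$.

\begin{proof}
\emph{Part 1.} Let $F_0$ be uniform on $[0,1]$, and let the $j$th non-null be uniform on $(j,j+1)$. For any subsample, let $T$ be its smallest observation in $[0,1]$, with $T=1$ if there is none. Define
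\[
\cR_t=[0,t]\cup\bigl(1,\ 2+\lfloor(t\wedge T)/\delta\rfloor\bigr].
\]
These sets increase with $t$ and have null measure $t$. Each contains $[0,t]$ and depends only on the observations in $[0,t]$. They therefore satisfy both Definition~\ref{def:rule} and the definition of AES.

Suppose that $(k-1)\delta\le T<k\delta$ with $k\le n_1$. This event has probability $w_k$, and on it $b_t=1+\lfloor(t\wedge T)/\delta\rfloor$. Thus $r_t\ge1+\lfloor t/\delta\rfloor>t/\delta$ for $t<k\delta$, and $r_{k\delta}\ge k+1$. The procedure starts, and $\tau>k\delta$. It rejects exactly $k$ non-nulls and at least one null, so $\FDP\ge1/(k+1)$. Summing over $k$ gives the bound. For $n_0=1$ we have $w_k=\delta=\pi_0q$, and $\frac12+\frac13+\frac14=\frac{13}{12}$.

\emph{Part 2.} Apply the standard normal distribution function to the data, so that the nulls are uniform on $(0,1)$. The region at time $t$ is $(0,\ell]\cup[1-v,1)$ with $\ell+v=t$. At each moment one of the two intervals grows at unit speed. During the period $[(j-1)\delta,j\delta)$, the right interval grows as long as the left one contains no observation and the right one contains fewer than $j+1$. The left interval grows for the rest of the period. Only captured points are consulted, so this is a growth rule.

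Fix $0<\epsilon<\min(\delta,1-q)$, and let $T$ be the smallest null. For $1\le k\le n_1-1$, let $E_k$ be the event that the non-nulls are distinct and all exceed $1-\epsilon$, that no null exceeds $1-\epsilon$, and that $(k-1)\delta<T<k\delta-\epsilon$.

On $E_k$, the left interval contains no observation at the beginning of each of the first $k$ periods. During these periods the right interval seeks at most $k+1\le n_1$ points, so it grows for a total time less than $\epsilon$. It therefore holds exactly $j+1$ points at time $j\delta$, for $j=1,\dots,k$. Hence the procedure starts, and $\tau>k\delta$ because $\tau\in G$.

At time $k\delta$ we have $\ell>k\delta-\epsilon>T$, so the right interval never grows again. Since $\tau\le q<1-\epsilon$, the left interval captures no non-null by time $\tau$. Exactly $k+1$ non-nulls and at least one null are rejected, so $\FDP\ge1/(k+2)$ on $E_k$. Finally, the events $E_k$ are disjoint, and $\PP(E_k)\to w_k$ as first $\mu\to\infty$ and then $\epsilon\to0$.
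\end{proof}

Both examples extend to any $d$ by ignoring the other coordinates. The bounds also persist if $\tau$ is replaced by any threshold in $[\tau,q]$, so a more liberal stopping convention does not help.

\subsection{Size of the Excess}

Let $n_0\to\infty$ and then $n_1\to\infty$. With $x=e^{-q}$ we have $w_k\to(1-x)x^{k-1}$, so the bound in part~1 tends to
\begin{equation}\label{eq:limit}
\frac{1-x}{x^2}\Bigl(\log\frac1{1-x}-x\Bigr),
\end{equation}
which is asymptotic to $q\log(1/q)$ as $q\to0$. Thus no constant multiple of $q$ bounds the FDR. Table~\ref{tab:values} evaluates the formulas at $q=0.1$. Its middle row has $\pi_0=0.8$, as in the simulations of \cite{AES16}, and there both examples exceed $q$ itself.

\begin{table}[ht]
\centering
\caption{The claimed bound, the lower bounds of Theorem~\ref{thm:counter} (rounded down), and the upper bound in part~2 of Theorem~\ref{thm:bounds} (rounded up), for $q=0.1$.}\label{tab:values}
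\begin{tabular}{ccccc}
\hline
$(n_0,n_1)$ & Claimed $\pi_0q$ & Part 1 & Part 2 & Upper bound\\
\hline
$(1,3)$ & 0.025 & 0.027 & 0.014 & 0.118\\
$(80,20)$ & 0.080 & 0.142 & 0.112 & 0.283\\
iterated limit & 0.100 & 0.168 & 0.133 & 0.331\\
\hline
\end{tabular}
\end{table}

\section{Error Bounds for the Unchecked Procedure}\label{sec:bounds}

The original procedure retains several guarantees. The first part below proves \eqref{eq:claim} under the independence assumption on which the AES argument relies. The other parts place no restriction on the rule.

\begin{theorem}\label{thm:bounds}
For any growth rule, the generalized step-down procedure has the following properties.
\begin{enumerate}
\item If the processes $(a_t)$ and $(b_t)$ are independent, then $\FDR\le\pi_0q$.
\item In all cases, $\FDR\le\pi_0q\bigl(1+\log\frac{1}{\pi_0q}\bigr)$.
\item If $t_0>0$, then $\FDR\le\pi_0q\bigl(1+2/\sqrt{n_0t_0}\bigr)$.
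\item If $t_0=0$, then $\EE[V]\le q\,\EE[R]$.
\end{enumerate}
\end{theorem}

Part~2 is the bound of Su \cite{Su18}, transferred to adaptive regions. By \eqref{eq:limit}, it is sharp to first order as $q\to0$. Part~3 shows that \eqref{eq:claim} holds asymptotically, uniformly over rules, when $n_0t_0\to\infty$. It also gives a repair without randomization: if $q=\alpha/(1+2/\sqrt{nt_0})$ and $0<t_0\le q$, then $\FDR\le\alpha$.

\begin{proof}
For $i\in\cH$, define the entry time $p_i=\inf\{t:z_i\in\cR_t\}$, with $\inf\emptyset=1$. By Lemma~\ref{lem:entry} below, these times are independent and uniform. In particular, almost surely $a_t=\#\{i\in\cH:p_i\le t\}$ for all $t\in G$.

\emph{Part 1.} The FDP is a function of $(a_t,b_t)_{t\in G}$. Conditionally on $(b_t)_{t\in G}$, these are distributed as the counts of $n_0$ independent uniform $p$-values and $n_1$ fixed ones. Theorem~\ref{thm:uni} applies.

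\emph{Parts 2 and 3.} For $t\in G\setminus\{0\}$, put $M_t=a_t/(n_0t)$, and let $M^*$ be the largest of these values. For grid points $s<t$, the conditional law of $a_s$ given the null counts at grid points from $t$ onward is $\mathrm{Binomial}(a_t,s/t)$. So, as in \cite{STS04}, $M$ is a nonnegative martingale in reversed time, with mean $1$ and $\mathrm{Var}(M_t)\le1/(n_0t)$. By \eqref{eq:R}, $\FDP\le\pi_0qM^*$. Doob's maximal inequality gives $\PP(M^*\ge c)\le1/c$, and hence
\[
\FDR=\int_0^1\PP(\FDP>x)\,dx\le\int_0^1\min\Bigl(1,\frac{\pi_0q}{x}\Bigr)dx=\pi_0q\Bigl(1+\log\frac1{\pi_0q}\Bigr).
\]
If $t_0>0$, Doob's $L^2$ inequality gives $\EE[\max_t(M_t-1)^2]\le4\,\mathrm{Var}(M_{t_0})$. Therefore $\EE[M^*]\le1+2/\sqrt{n_0t_0}$.

\emph{Part 4.} We use a device from \cite{GBS09}. The procedure always starts, so for $i\in\cH$, \eqref{eq:loo} shows that $i\in D$ has conditional probability $\tau_i$ given the other $z$-values. Since $\tau=\tau_i$ when $i\notin D$,
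\[
\PP(i\in D)=\EE[\tau_i]=\EE\Bigl[\ind\{i\notin D\}\frac{\tau_i}{1-\tau_i}\Bigr]=\EE\Bigl[\ind\{i\notin D\}\frac{\tau}{1-\tau}\Bigr].
\]
By \eqref{eq:R}, the number of unrejected nulls is at most $n-R\le n(1-\tau)$. Summing over $\cH$ gives $\EE[V]\le n\,\EE[\tau]=q\,\EE[R]$.
\end{proof}

\begin{lemma}\label{lem:entry}
For any growth rule, the entry times $(p_i)_{i\in\cH}$ are independent and uniform on $[0,1]$.
\end{lemma}

\begin{proof}
We show by induction on the number of nulls in the sample that, for $t_j\in[0,1]$,
\begin{equation}\label{eq:product}
\PP\bigl(z_j\notin\cR_{t_j}\text{ for all }j\in\cH\bigr)=\prod_{j\in\cH}(1-t_j).
\end{equation}
With no nulls there is nothing to prove. Otherwise choose $i\in\cH$ with the largest $t_i$. By conditions~1 and~3, the event in \eqref{eq:product} equals
\[
\{z_i\notin\cR^{-i}_{t_i}\}\cap\{z_j\notin\cR^{-i}_{t_j}\text{ for all }j\in\cH\setminus\{i\}\}.
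\]
Given the $z$-values other than $z_i$, the second event is determined and the first has probability $1-t_i$. The induction hypothesis for the sample without $z_i$ now gives \eqref{eq:product}.

For $t_j<1$, the events $\{z_j\notin\cR_{t_j+\epsilon}\}$ increase to $\{p_j>t_j\}$ as $\epsilon\downarrow0$. Hence $\PP(p_j>t_j\text{ for all }j\in\cH)=\prod_{j\in\cH}(1-t_j)$.
\end{proof}

\section{Discussion}\label{sec:disc}

Using only previously rejected $z$-values protects the numerator of the FDP: by Lemma~\ref{lem:entry}, nulls enter an adaptive region just as they enter a fixed one. It does not protect the denominator, because capturing a null may steer the region away from later discoveries. The weights $\tau/\tau_i$ in Theorem~\ref{thm:main} account for this effect, and once they are included the proof needs only one conditional expectation. Procedures such as AdaPT \cite{LF18} and BONuS \cite{BONuS} obtain finite-sample control in a different way, by shrinking the region while part of the data is masked.

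Our counterexamples use rules designed to fail. They do not contradict the simulations of \cite{AES16}, and we have not determined whether the kernel-based rule studied there can exceed $\pi_0q$ when stopped as in Section~\ref{sec:uni}. Nor have we examined the optimality results of that paper. The checked procedure costs $R$ additional runs, and it discards $D$ with probability at most $\eta$ whenever $\tau\ge(1-\eta)\tau_i$ for all $i\in D$. Proving such stability for kernel-based rules would show that exact FDR control costs them little power.

\end{document}
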